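\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof: }}{\hfill$\blacksquare$\medskip\par}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\setB}{\mathcal{B}}
\newcommand{\setD}{\mathcal{D}}
\newcommand{\setE}{\mathcal{E}}
\newcommand{\setL}{\mathcal{L}}
\newcommand{\setM}{\mathcal{M}}
\newcommand{\setX}{\mathcal{X}}
\newcommand{\setZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
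\newcommand{\C}{\mathsf{C}}
\allowdisplaybreaks

\title{The Secrecy Capacity of a Wiretap Channel with Adaptive Taps under Subexponential Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nafea and Yener found the strong secrecy capacity of a channel whose wiretapper reads a subset of the codeword perfectly and the rest through noise. Her subset is fixed before she observes anything. This paper considers a wiretapper who probes the positions adaptively and in any order, subject to a cost budget. For example, she may hear the entire noisy output before deciding where to tap, and her probes may disturb the legitimate receiver. For finite alphabets, a single-letter semantic secrecy capacity is derived under the assumption that the controller which steers the probes is described by $2^{o(n)}$ bits and evaluates the encoder $2^{o(n)}$ times, where $n$ is the block-length. Her later processing is unlimited. No shared randomness is needed if the probes do not disturb the receiver. Otherwise, the result assumes a shared seed of arbitrarily small rate, which she learns after she has acted. The formula contains that of Nafea and Yener. For their taps, and for a deterministic undisturbed main channel, it holds with no assumption on the controller. An example shows that, in general, $2^{o(n)}$ cannot be replaced by $2^{O(n)}$. Achievability uses a time-sharing sequence which the receiver decodes but the controller cannot identify. The converse uses a minimax argument localized to the type of the codeword.
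\end{abstract}

\section{Introduction}\label{Int}
In the wiretap channel of Wyner \cite{Wyner} and of Csisz\'ar and K\"orner \cite{CK}, nature decides what the wiretapper observes. In the wiretap channel II \cite{OW}, she selects a fraction $\alpha$ of the symbols herself, and the main channel is noiseless. Reference \cite{NY15} added noise to the main channel, and reference \cite{GCP1} found the resulting capacity. Nafea and Yener \cite{NY} then merged the two models. Their wiretapper reads $\alpha n$ symbols of her choice and hears the others through a discrete memoryless channel (DMC) $p_{V|X}$. They proved that the strong secrecy capacity is
\begin{align}\label{eq:NY}
\C_s(\alpha)=\max_{p_{UX}}\big[I(U;Y)-I(U;V)-\alpha I(U;X|V)\big].
\end{align}

Reference \cite{GCP2} gave a formula of this kind, under semantic security, for arbitrarily varying wiretap channels whose state sequence has a prescribed type. For more general constraints it gave a lower bound and a max-inf upper bound. Multi-letter formulas appear in \cite{WNB}, and explicit codes in \cite{Chou,HMW}. In the capacity theorems of \cite{GCP1,NY,GCP2,WNB}, and in \cite{TBY}, the adversary's choices do not depend on what she observes. Adaptive reading has been studied in models without channel noise \cite{WS,Lin,CH}, and jamming based on a noisy view of the codeword in \cite{DJL}. Recently, reference \cite{BCCG} listed as open the arbitrarily varying wiretap channel in which the wiretapper and the jammer are the same party.

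This work lets the wiretapper's choices depend on her observations, which can change the capacity. Suppose the main channel is a noiseless binary channel, $p_{V|X}$ erases with probability $\frac12$, and $\alpha=\frac12$. Then (\ref{eq:NY}) equals $\frac14$, but a wiretapper who listens first and taps the erased positions leaves no secrecy. We consider an arbitrary finite probing mechanism with costs, which covers this attack and also attacks that alter the receiver's output.

We find the secrecy capacity in single-letter form when the \emph{controller} that steers the probes has subexponential size and evaluates the encoder subexponentially many times. A short shared seed is assumed if the probes affect the receiver. The wiretapper chooses her controller knowing the code, records all that she observes, and analyzes the record with unlimited resources. Limiting an adversary only while the transmission lasts follows the idea of everlasting security \cite{ADR}; see also the computationally bounded channels of \cite{GS}. A similar bound on the number of strategies is used in \cite{BCCG} to compare strong and semantic secrecy. We also identify cases in which the restriction can be removed, and show that it cannot be removed in general.

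For achievability, the transmitter picks one of exponentially many time-sharing sequences, each with its own wiretap codebook. A controller which does not know this sequence gains nothing from coordinating its probes across positions. We prove this with a product bound for decision trees, in the manner of \cite{NRS}, and a Lagrangian relaxation of the budget, as in \cite{Whittle}. To show that a subexponential controller cannot exploit the list of sequences, we use the multi-instance method of \cite{Imp,CGLQ}, which takes the place of Ahlswede's elimination \cite{Ahl}. Secrecy then follows from a doubly-exponential covering estimate like those in \cite{GCP1,GCP2,NY}. We apply it as a one-sided bound on each transcript, as in \cite{Patarin}.

For the converse, we derive a bound of the max-inf kind found in \cite{GCP2}. The new difficulty is that the cost of an attack depends on the transmitted codeword. We handle it by conditioning on a small set of codeword types.

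Section \ref{Model} defines the model and Section \ref{Main} states the results. Achievability is proved in Section \ref{Ach} and the converse in Section \ref{Conv}. Sections \ref{Disc} and \ref{Con} contain a discussion and the conclusion. The lemmas and the cardinality bounds are proved in the Appendices.

\section{Channel Model and Definitions}\label{Model}
All alphabets are finite and logarithms are to base two. Bold letters denote sequences of length $n$. We write $\V$ for total variation distance and $\one\{\cdot\}$ for an indicator. Quantities such as $2^{nR}$ are treated as integers, since rounding changes our bounds only by constant factors. If $A$ and $A'$ take values in $\mathcal{A}$ and $\Prob(A\ne A')\le\delta$, then Fano's inequality gives, for any $W$,
\begin{align}\label{eq:Fano}
|H(A|W)-H(A'|W)|\le 2\sqrt{\delta}+\delta\log|\mathcal{A}|.
\end{align}

\emph{Mechanisms.} A \emph{probing mechanism} is a finite rooted tree with node set $\setZ$ and root $\emptyset$. A node records what the wiretapper has done and seen at one position. Each node $z$ has a possibly empty set of available probes. If probe $a$ is applied at a position which is at node $z$ and carries the input $x$, she observes an outcome $o$, drawn afresh with probability $p(o|z,a,x)$, and the position moves to the child $(z,a,o)$. Let $w(z|x)$ be the product of the outcome probabilities on the path from $\emptyset$ to $z$. Reaching $z$ has total cost $c(z)\in[0,c_{\max}]$, where $c(\emptyset)=0$.

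All positions start at the root. When the wiretapper stops, position $i$ is at a node $Z_i$. The receiver then observes conditionally independent symbols $Y_i\sim p(y|X_i,Z_i)$. The mechanism is \emph{passive} if $p(y|x,z)$ does not depend on $z$. Here are three examples.
\begin{enumerate}[(i)]
\item \emph{Blind taps.} At each position she may either listen to the output of $p_{V|X}$ for free, or tap $X_i$ at cost one. These are the taps of \cite{NY}.
\item \emph{Informed taps.} She listens for free, and at any later time may tap $X_i$ at cost one.
\item \emph{Overwriting taps.} After an informed tap, she may replace the input of the main channel at that position by a symbol of her choice.
\end{enumerate}
The first two mechanisms are passive.

\emph{Strategies.} A \emph{strategy} $\sigma$ is a decision tree. From all the outcomes seen so far, it selects a position and an available probe, or it stops. Different vertices of this tree correspond to different sequences of nodes, so $\bZ$ is the wiretapper's entire observation. If $\setL_\sigma\subseteq\setZ^n$ is the set of sequences at which $\sigma$ stops, then
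\begin{align}\label{eq:law}
\Prob(\bZ=\bz|\bX=\bx)=\one\{\bz\in\setL_\sigma\}\prod_{i=1}^n w(z_i|x_i).
\end{align}
Every strategy must satisfy the budget $\sum_i c(z_i)\le\alpha n$ for all $\bz\in\setL_\sigma$. We take $\alpha>0$. A wiretapper with no budget is modeled by deleting the probes which can incur a cost.

A \emph{pure policy} is a decision tree for a single position, with no budget. We identify it with the indicator vector of its stopping nodes. The convex hull $\Pi$ of these vectors is the polytope of \emph{policies}. A policy $\pi$ defines the DMC $\pi(z)w(z|x)p(y|x,z)$, whose outputs we denote by $Z_\pi$ and $Y_\pi$. Expectation under this channel is denoted by $\E_\pi$. For an input distribution $p_X$, the affordable policies are
\begin{align}
\Pi(p_X)=\{\pi\in\Pi:\ \E_\pi\, c(Z)\le\alpha\}.
\end{align}
This polytope contains the \emph{idle} policy, which stops at the root. A \emph{local strategy} fixes $n$ pure policies in advance and applies them to positions $1,\dots,n$ in turn. It halts if, before starting a position, its unspent budget is less than $c_{\max}$.

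\emph{Codes.} An $(n,2^{nR})$ code consists of
\begin{enumerate}[(i)]
\item a message set $\setM=\{1,\dots,2^{nR}\}$,
\item a uniform seed $K$ shared by the legitimate parties, and private randomness $\Omega$ at the transmitter, where $M$, $K$ and $\Omega$ are independent, and
\item an encoder $\bX=f(K,M,\Omega)$ and a decoder which maps $(K,\bY)$ to $\hat M$.
\end{enumerate}
The code is \emph{seedless} if $K$ is constant, as in \cite{NY}. The wiretapper is given $K$ after she stops probing, so it cannot serve as a one-time pad.

\emph{Controllers.} A \emph{controller} is a decision tree which, between probes, may also evaluate $f$ at arguments of its choice. Arguments are triples of integers, and those outside the domain of $f$ return a fixed symbol. For each fixed $f$, the controller must be a strategy. A sequence $\{\Sigma_n\}$ of finite sets of controllers is \emph{subexponential} if $\Sigma_n$ contains the local strategies, each of its members makes at most $\tau_n$ evaluations, and
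\begin{align}\label{eq:subexp}
\log|\Sigma_n|\le 2^{o(n)},\qquad \tau_n\le 2^{o(n)}.
\end{align}
For example, fix $s_n=2^{o(n)}$. Then $\Sigma_n$ may contain every controller whose next probe is computed from the whole current record by a circuit of size $s_n$, with gates for $f$. It may also contain every strategy run by an automaton with $s_n$ states, i.e., with $o(n)$ bits of working memory, which can reread the record at will.

A rate $R$ is achievable against $\{\Sigma_n\}$ if there are $(n,2^{nR})$ codes for which
\begin{align}
\label{eq:rel}
&\max_{\sigma\in\Sigma_n}\max_{m\in\setM}\ \Prob(\hat M\ne m|M=m)\to0 &&\textbf{Reliability},\\
\label{eq:sec}
&\max_{\sigma\in\Sigma_n}\max_{p_M}\ I(M;\bZ|K)\to0 &&\textbf{Semantic secrecy}.
\end{align}
The capacity is the supremum of the achievable rates. The code may depend on $\Sigma_n$, and $\sigma$ may depend on the code. Both conditions extend to random mixtures of members of $\Sigma_n$. Condition (\ref{eq:sec}) is the criterion of \cite{BTV}, and it implies strong secrecy.

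\section{Main Result}\label{Main}
Define
\begin{align}\label{eq:Cstar}
\C^*(\alpha)=\sup_{p_{QUX}}\Big[\min_{\pi\in\Pi(p_X)}I(U;Y_\pi|Q)-\max_{\pi\in\Pi(p_X)}I(U;Z_\pi|Q)\Big],
\end{align}
where $QU-X-Y_\pi Z_\pi$ is a Markov chain. Let $\C^\circ(\alpha)$ be the same supremum with $Q$ constant.

\begin{theorem}\label{thm1}
For every probing mechanism, every $\alpha>0$ and every subexponential $\{\Sigma_n\}$, the capacity is $\C^*(\alpha)$. A seed of any positive rate suffices, and seedless codes suffice if the mechanism is passive. At rates below $\C^*(\alpha)$, the quantities in (\ref{eq:rel}) and (\ref{eq:sec}) can be made exponentially small in $n$. The converse holds even for a uniform message, vanishing average error probability and $I(M;\bZ|K)=o(n)$. In (\ref{eq:Cstar}) one may take $|\mathcal U|\le|\setX|$ and $|\mathcal Q|\le|\setX|+2|\setZ|$.
\end{theorem}

The next theorem drops the assumption (\ref{eq:subexp}).

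\begin{theorem}\label{thm2}
Let $\alpha>0$ and let $\Sigma_n$ be the set of all strategies.
\begin{enumerate}[(i)]
\item With a seed of sufficiently large finite rate, the capacity is $\C^*(\alpha)$.
\item For a passive mechanism, the seedless capacity lies between $\C^\circ(\alpha)$ and $\C^*(\alpha)$.
\item There is a passive mechanism with $\C^*(\alpha)\ge\frac12$ whose seedless capacity is at most $\frac7{16}$.
\end{enumerate}
\end{theorem}
\begin{Proof}
Section \ref{Ach} proves the achievability claims of both theorems. Section \ref{Conv} proves the converse claims and Theorem \ref{thm2}(iii). The cardinality bounds are in Appendix \ref{AppB}.
\end{Proof}

\begin{remark}\label{rem:count}
\normalfont A strategy is determined by its decision at each $\bz\in\setZ^n$. Hence there are at most $(1+n|\setZ|)^{|\setZ|^n}$ strategies, and the logarithm of this number is $2^{O(n)}$. By Theorem \ref{thm2}(iii), Theorem \ref{thm1} becomes false if $o(n)$ is replaced by $O(n)$ in (\ref{eq:subexp}).
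\end{remark}

\begin{corollary}\label{cor1}
For blind taps and $0<\alpha\le1$, the seedless capacity against all strategies is $\C_s(\alpha)$ in (\ref{eq:NY}).
\end{corollary}
\begin{Proof}
A policy mixes idling, listening and tapping. By data processing, the maximum in (\ref{eq:Cstar}) is
\[
\alpha I(U;X|Q)+(1-\alpha)I(U;V|Q)=I(U;V|Q)+\alpha I(U;X|V,Q).
\]
The objective is thus an average over the values of $Q$, and so $\C^*=\C^\circ=\C_s$. Apply Theorem \ref{thm2}(ii).
\end{Proof}

\begin{remark}
\normalfont With blind taps, a local strategy taps a fixed set of at most $\alpha n$ positions, so the wiretapper of \cite{NY} can simulate it. Our converse uses only local strategies. We therefore recover both directions of \cite[Theorem 1]{NY}.
\end{remark}

\begin{corollary}\label{cor2}
For informed taps and $\alpha>0$, the seedless capacity against any subexponential $\{\Sigma_n\}$ is
\begin{align}\label{eq:informed}
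\sup_{p_{QUX}}\Big[I(U;Y|Q)-I(U;V|Q)-\max_t\sum_v p_V(v)\,t(v)\,I(U;X|Q,V=v)\Big],
\end{align}
where the maximum is over $t:\mathcal V\to[0,1]$ with $\E\,t(V)\le\alpha$.
\end{corollary}
\begin{Proof}
Listening is free, so it suffices to consider policies which listen and then tap with a probability $t(V)$. Expand $I(U;Z_\pi|Q)$ by the chain rule and apply Theorem \ref{thm1}.
\end{Proof}

\begin{remark}
\normalfont The choice $t\equiv\alpha$ gives the penalty in (\ref{eq:NY}). An informed wiretapper instead spends her budget on the outputs $v$ for which a tap is most informative. If $p_{V|X}$ erases with probability $e$, the objective in (\ref{eq:informed}) is $I(U;Y|Q)-\min\{1,1-e+\alpha\}I(U;X|Q)$. Then $\C^\circ=\C^*$, and the formula holds against all strategies. The corresponding coefficient in (\ref{eq:NY}) is $1-e+\alpha e$.
\end{remark}

\begin{corollary}\label{cor3}
If the mechanism is passive and $Y$ is a function of $X$, the seedless capacity against all strategies is $\sup_{p_X}\min_{\pi\in\Pi(p_X)}H(Y|Z_\pi)$.
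\end{corollary}
\begin{Proof}
Taking $U=Y$ shows that $\C^\circ$ is at least this value. Since $I(U;Y|Q)-I(U;Z_\pi|Q)\le I(U;Y|Z_\pi,Q)\le H(Y|Z_\pi)$, $\C^*$ is at most this value.
\end{Proof}

\section{Achievability}\label{Ach}
Fix $p_{QUX}$, and let $I_Y$ and $I_Z$ be the minimum and the maximum in (\ref{eq:Cstar}). Let $0<R<I_Y-I_Z$ and $\kappa>0$, and set
\begin{align}\label{eq:par}
\eta=\tfrac16(I_Y-I_Z-R),\qquad L=2^{n(I_Z+2\eta)},\qquad N=2^{n\kappa}.
\end{align}

A random \emph{page} consists of a sequence $\bq$, drawn i.i.d.\ from $p_Q$, and codewords $\bu(m,l)$, $m\in\setM$, $1\le l\le L$, drawn independently from $\prod_i p(u_i|q_i)$. The code consists of $N$ independent pages $T_1,\dots,T_N$. To send $m$, the transmitter takes page $T_K$, picks $l$ uniformly, and passes $(\bq,\bu(m,l))$ through $p_{X|QU}$. The randomness $\Omega$ consists of $l$ and of $n$ independent random maps $\mathcal Q\times\mathcal U\to\setX$ which realize $p_{X|QU}$. Note that each evaluation of $f$ involves only one page.

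The proof has four steps.
\begin{enumerate}[(i)]
\item We analyze one random page against a strategy which does not depend on it.
\item We fix $N$ pages for which the same bounds nearly hold against every controller in $\Sigma_n$.
\item We deduce semantic secrecy.
\item For a passive mechanism, we let the receiver find $K$ by itself.
\end{enumerate}

\subsection{Useful Lemmas}
The first lemma states that no strategy can raise an additive score much above the value attained by the best affordable policy.

\begin{lemma}\label{lem:conc}
Let $(Q_i,U_i,X_i)$ be i.i.d.\ with distribution $p_{QUX}$. Let $\phi(q,u,z,y)$ be real-valued, and let $\mu=\max_{\pi\in\Pi(p_X)}\E_\pi\phi$. For each $\eta>0$ there is $\beta>0$ such that, for all $n$ and all strategies,
\begin{align}
\Prob\Big(\sum_{i=1}^n\phi(Q_i,U_i,Z_i,Y_i)>n(\mu+\eta)\Big)\le2^{-\beta n}.
\end{align}
\end{lemma}
\begin{Proof}See Appendix \ref{AppA}.\end{Proof}

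The second lemma supplies one decoding metric for all affordable policies.

\begin{lemma}\label{lem:metric}
For each $\eta>0$ there is a real-valued $d(q,u,y)$ such that $\sum_u p(u|q)2^{d(q,u,y)}\le1$ for all $q,y$, and $\E_\pi d\ge I_Y-\eta$ for all $\pi\in\Pi(p_X)$.
\end{lemma}
\begin{Proof}See Appendix \ref{AppB}.\end{Proof}

For secrecy, define $w(z|q,u)=\sum_xp(x|q,u)w(z|x)$ and $w(z|q)=\sum_up(u|q)w(z|q,u)$, and extend both to sequences by taking products. Let
\begin{align}
\imath(q,u,z)=\log\frac{w(z|q,u)}{w(z|q)}
\end{align}
if $p(q,u)w(z|q,u)>0$, and let $\imath=0$ otherwise. The factor $\pi(z)$ cancels in the likelihood ratio of $Z_\pi$. Hence $\E_\pi\imath=I(U;Z_\pi|Q)$ for every policy.

For a strategy $\sigma$, let $g(\bq,\sigma)$ be the probability that $\sum_i\imath(q_i,U_i,Z_i)>n(I_Z+\eta)$ when $(\bU,\bX)$ is drawn from $\prod_ip(u_i,x_i|q_i)$. In this experiment $\bZ$ has the distribution $p^{\sigma}_{\bq}(\bz)=\one\{\bz\in\setL_\sigma\}w(\bz|\bq)$. The next lemma holds for all strategies at once.

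\begin{lemma}\label{lem:cover}
With probability at least $1-|\setM||\setZ|^n\exp(-\frac12 2^{n\eta/2})$, a random page has the following property. For every $m$ and every strategy $\sigma$, the distribution $p_m^\sigma$ of $\bZ$ when $m$ is sent using this page satisfies
\begin{align}\label{eq:cover}
\V(p_m^\sigma,p_{\bq}^\sigma)\le2^{-n\eta/4}+g(\bq,\sigma).
\end{align}
\end{lemma}
\begin{Proof}See Appendix \ref{AppC}.\end{Proof}

A controller can consult the code, so its probes are not independent of the page in use. To deal with this, call the following kind of experiment a \emph{test}. An input $\bX$ is generated from a page and fresh randomness, and the wiretapper probes it. Failure is then declared, or not, as a function of the page, the fresh randomness, $\bZ$ and $\bY$.

\begin{lemma}\label{lem:pages}
Suppose that, against each fixed strategy, a test fails with probability at most $\delta$ on average over a random page. Fix a controller which reads at most $\tau$ of the i.i.d.\ pages $T_1,\dots,T_N$. Let $G$ be the probability, given these pages, that the test fails against this controller when it is run with $T_K$, where $K$ is uniform and is not given to the controller. Then, for every integer $r\ge1$,
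\begin{align}
\Prob\Big(G>2\delta+\frac{2r(\tau+1)}{N}\Big)\le2^{-r}.
\end{align}
\end{lemma}
\begin{Proof}See Appendix \ref{AppD}.\end{Proof}

We use the following minimax theorem in the proof of Lemma \ref{lem:metric} and in the converse.

\begin{lemma}[Fan \cite{Fan}]\label{lem:fan}
Let $\mathcal A$ be a compact convex subset of a Euclidean space and $\setB$ a set, both nonempty. Let $h:\mathcal A\times\setB\to\mathbb R$ be continuous and convex in its first argument. Suppose that for all $b_1,b_2\in\setB$ and $s\in[0,1]$ there is $b\in\setB$ with $h(\cdot,b)\ge sh(\cdot,b_1)+(1-s)h(\cdot,b_2)$. Then $\min_a\sup_bh(a,b)=\sup_b\min_ah(a,b)$.
\end{lemma}

\subsection{Proof}
\emph{Step (i): One page.} Take $d$ from Lemma \ref{lem:metric}. Say that $\by$ \emph{accepts} a codeword $\bu$ of a page if $\sum_id(q_i,u_i,y_i)\ge n(I_Y-2\eta)$. By Markov's inequality, for fixed $\bq$ and $\by$, a random codeword is accepted with probability at most $2^{-n(I_Y-2\eta)}$. By (\ref{eq:par}),
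\begin{align}\label{eq:false}
|\setM|\,L\,2^{-n(I_Y-2\eta)}=2^{-2n\eta}.
\end{align}

We use $|\setM|+1$ tests. Test $0$ is the experiment which defines $g(\bq,\sigma)$, and it fails if the sum exceeds $n(I_Z+\eta)$. For $m\in\setM$, Test $m$ sends $m$ using the page. It fails unless the chosen codeword is the only codeword of the page that $\bY$ accepts.

Fix a strategy and average over the page. In each test the triples $(Q_i,U_i,X_i)$ are then i.i.d. Apply Lemma \ref{lem:conc} with $\phi=\imath$, for which $\mu=I_Z$, and with $\phi=-d$, for which $\mu\le-I_Y+\eta$. Let $\beta$ be the smaller of the two exponents. Then Test $0$ fails with probability at most $2^{-\beta n}$, and in Test $m$ the chosen codeword is rejected with probability at most $2^{-\beta n}$. Given $\bq$, the other codewords are independent of $\bY$. By (\ref{eq:false}), every test therefore fails with probability at most
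\[
\delta_n=2^{-\beta n}+2^{-2n\eta}.
\]

\emph{Step (ii): Fixing the pages.} By (\ref{eq:subexp}), for all large $n$,
\begin{align}\label{eq:size}
\log|\Sigma_n|\le2^{n\kappa/4},\qquad\tau_n\le2^{n\kappa/4}.
\end{align}
Apply Lemma \ref{lem:pages} with $r=2^{n\kappa/3}$ to each test and each controller, and put $\Delta_n=2\delta_n+4\cdot2^{-5n\kappa/12}$. By the union bound and Lemma \ref{lem:cover}, outside an event of probability at most
\begin{align}\label{eq:union}
(|\setM|+1)\,2^{2^{n\kappa/4}-2^{n\kappa/3}}+N|\setM||\setZ|^n\exp\big(-\tfrac12 2^{n\eta/2}\big),
\end{align}
the pages have two properties:
\begin{enumerate}[(a)]
\item every test, run with $T_K$, fails with probability at most $\Delta_n$ against every $\sigma\in\Sigma_n$;
\item every page satisfies (\ref{eq:cover}).
\end{enumerate}
Since (\ref{eq:union}) tends to zero, such pages exist. A receiver who knows $K$ looks for a unique accepted codeword in $T_K$. By (a), the error probability is at most $\Delta_n$ for every message and every controller.

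\emph{Step (iii): Secrecy.} With the pages fixed, a controller $\sigma\in\Sigma_n$ is a strategy. Let $\bq_k$ be the sequence of page $k$, and put $\epsilon_k=2^{-n\eta/4}+g(\bq_k,\sigma)$. Property (a) for Test $0$ gives
\[
\frac1N\sum_k\epsilon_k\le\bar\epsilon\triangleq2^{-n\eta/4}+\Delta_n.
\]
By (b), the distribution of $\bZ$ given $K=k$ and $M=m$ is within $\epsilon_k$ of $p^\sigma_{\bq_k}$, for every $m$. The same then holds for any mixture over $m$. Using maximal couplings and (\ref{eq:Fano}), compare both $H(\bZ|K=k)$ and $H(\bZ|M,K=k)$ with the entropy of $p^\sigma_{\bq_k}$. Averaging over $k$ and using Jensen's inequality gives, for every $p_M$,
\begin{align}\label{eq:leak}
I(M;\bZ|K)\le4\sqrt{\bar\epsilon}+2\bar\epsilon\,n\log|\setZ|.
\end{align}
This is exponentially small. The seed rate $\kappa>0$ was arbitrary, so we have proved achievability with a seed.

\emph{Step (iv): Removing the seed.} Let the mechanism be passive and take $\kappa=\eta$. The transmitter now draws $K$ privately, as part of $\Omega$. Each evaluation of $f$ still involves one page, and $I(M;\bZ)\le I(M;\bZ|K)$. Hence only reliability needs further proof.

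Let $\setD_k$ be the set of outputs $\by$ which accept some codeword of page $k$. The receiver finds the first $k$ with $\bY\in\setD_k$ and decodes within that page. Under (a), its error probability for message $m$ is at most $\Delta_n+\frac1N\sum_ke_{m,k}$, where
\[
e_{m,k}=\Prob\big(\bY\in\setD_1\cup\dots\cup\setD_{k-1}\,\big|\,M=m,K=k\big)
\]
is a function of $T_1,\dots,T_k$. On average over $T_k$, the output has distribution $p_Y^n$. Therefore
\[
\E[e_{m,k}|T_1,\dots,T_{k-1}]=p_Y^n(\setD_1\cup\dots\cup\setD_{k-1})\le\Gamma\triangleq\sum_{j=1}^Np_Y^n(\setD_j).
\]
By (\ref{eq:false}), $\E\,\Gamma\le N2^{-2n\eta}=2^{-n\eta}$. Thus $\Gamma\le2^{-n\eta/2}$ except with probability $2^{-n\eta/2}$. The variables $e_{m,k}-\E[e_{m,k}|T_1,\dots,T_{k-1}]$ are martingale differences in $[-1,1]$. By the Azuma--Hoeffding inequality \cite{Hoeffding}, their average exceeds $2^{-n\eta/4}$ for some $m$ with probability at most $|\setM|\exp(-\frac122^{n\eta/2})$. Hence there are pages which satisfy (a) and (b), and for which every message has error probability at most $\Delta_n+2^{-n\eta/2}+2^{-n\eta/4}$. This proves the achievability part of Theorem \ref{thm1}.

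\emph{All strategies.} By Remark \ref{rem:count}, the set of all strategies satisfies (\ref{eq:size}), with $\tau_n=0$, once $\kappa$ is large enough. Steps (i)--(iii) place no upper limit on $\kappa$. They therefore prove achievability in Theorem \ref{thm2}(i).

For Theorem \ref{thm2}(ii), take $Q$ constant, and construct the seedless code above with $\Sigma_n$ equal to the set of local strategies. Its error probability does not depend on the strategy, because the mechanism is passive. There is now only one sequence $\bq$, so Lemma \ref{lem:conc} gives $g(\bq,\sigma)\le2^{-\beta n}$ for \emph{every} strategy. Property (b) also holds for every strategy. Hence so does (\ref{eq:leak}), and all rates below $\C^\circ(\alpha)$ are achievable.

\section{Converse}\label{Conv}
We first show that local strategies alone limit the rate to $\C^*(\alpha)$, whatever the size of the seed. For a distribution $p$ on $\setX$ and $\pi,\pi'\in\Pi$, define
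\begin{align}\label{eq:F}
F(p,\pi,\pi')=\sup_{p_{QUX}:\,p_X=p}\big[I(U;Y_\pi|Q)-I(U;Z_{\pi'}|Q)\big].
\end{align}
The bracket is continuous and convex in $(\pi,\pi')$. Indeed, its first term is convex in the channel, and its second term, $\E_{\pi'}\imath$, is linear. Mixing two distributions $p_{QUX}$, with the mixing variable appended to $Q$, yields the same mixture of their brackets. Thus Lemma \ref{lem:fan} gives
\begin{align}\label{eq:minimax}
\min_{\pi,\pi'\in\Pi(p)}F(p,\pi,\pi')\le\C^*(\alpha)\qquad\text{for every }p.
\end{align}

The function $F$ is continuous. To see this, change $p$, and each row of the two channels, by at most $\delta$ in total variation. Given $(Q,U,X)$ with marginal $p$, a maximal coupling produces an input with the new marginal which differs from $X$ with probability at most $\delta$. Keep $(Q,U)$ unchanged. Each new output can be coupled to differ from the old one with probability at most $2\delta$. By (\ref{eq:Fano}), the four conditional output entropies which make up the bracket change by amounts that vanish with $\delta$, uniformly in $p_{QUX}$.

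Fix $\eta>0$. For each $p$, take a minimizing pair in (\ref{eq:minimax}) and mix a small amount of the idle policy into both members. Since $\alpha>0$, we obtain a pair whose expected costs are strictly below $\alpha$ and for which $F<\C^*(\alpha)+\eta$. These inequalities persist, with a margin, on a small ball around $p$. By compactness, there are convex sets $\setB_1,\dots,\setB_J$ covering the simplex, pairs $(\pi_j,\pi_j')$, and $\nu>0$, such that for every input distribution $p\in\setB_j$,
\begin{align}\label{eq:cells}
\E_{\pi_j}c(Z)\le\alpha-\nu,\qquad\E_{\pi_j'}c(Z)\le\alpha-\nu,\qquad F(p,\pi_j,\pi_j')\le\C^*(\alpha)+\eta.
\end{align}
None of these objects depends on $n$.

Now let $M$ be uniform. Consider codes whose average error probability is $o(1)$, and whose leakage is $o(n)$, uniformly over the local strategies. For each $n$, choose $j$ such that the event $\setE$ that the type of $\bX$ lies in $\setB_j$ has probability at least $1/J$. Let $\tilde\bY$ and $\tilde\bZ$ be outputs of the DMCs $X\to Y_{\pi_j}$ and $X\to Z_{\pi_j'}$, conditionally independent given $\bX$.

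Write $\pi_j$ as a mixture of pure policies, and draw one of them independently for each position. This defines a mixture of local strategies. It produces the DMC of $\pi_j$, except that it may halt early. Given any $\bx$ with type in $\setB_j$, the costs in the run without halting are independent and bounded, and their total has mean at most $n(\alpha-\nu)$. By Hoeffding's inequality, the total exceeds $n\alpha-c_{\max}$ with probability $o(1)$, uniformly in $\bx$. Thus, given $\setE$, the receiver's output under this attack can be coupled to equal $\tilde\bY$ with probability $1-o(1)$. Conditioning on $\setE$ multiplies the error probability by at most $J$, so Fano's inequality gives
\begin{align}\label{eq:c1}
H(M|\tilde\bY,K,\setE)=o(n).
\end{align}

Let $\bZ$ be the observation under the attack built from $\pi_j'$ in the same way. Then
\[
\Prob(\setE)\,I(M;\bZ|K,\setE)\le I(M;\bZ|K,\one\{\setE\})\le I(M;\bZ|K)+1=o(n).
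\]
Given $\setE$, we can couple $\bZ$ to equal $\tilde\bZ$ with probability $1-o(1)$. By (\ref{eq:Fano}),
\begin{align}\label{eq:c2}
I(M;\tilde\bZ|K,\setE)=o(n).
\end{align}
We also have $nR=H(M|K)\le1+\Prob(\setE)H(M|K,\setE)+(1-\Prob(\setE))nR$, and hence $H(M|K,\setE)\ge nR-J$. Combining this with (\ref{eq:c1}) and (\ref{eq:c2}) gives
\begin{align}
nR-o(n)&\le I(M;\tilde\bY|K,\setE)-I(M;\tilde\bZ|K,\setE)\nonumber\\
&=\sum_{i=1}^n\big[I(M;\tilde Y_1^i,\tilde Z_{i+1}^n|K,\setE)-I(M;\tilde Y_1^{i-1},\tilde Z_i^n|K,\setE)\big]\nonumber\\
&=\sum_{i=1}^n\big[I(M;\tilde Y_i|Q_i,\setE)-I(M;\tilde Z_i|Q_i,\setE)\big],\label{eq:c3}
\end{align}
where $Q_i=(K,\tilde Y_1^{i-1},\tilde Z_{i+1}^n)$. This is the single-letterization of \cite{CK}.

Let $S$ be an independent uniform index in $\{1,\dots,n\}$. Under the distribution conditioned on $\setE$, set $Q=(S,Q_S)$, $U=M$ and $X=X_S$. The event $\setE$ is determined by $\bX$, so the conditioning changes neither the two DMCs nor the Markov chain. The distribution $p$ of $X$ is the conditional mean of the type of $\bX$, and it lies in $\setB_j$ by convexity. Thus (\ref{eq:c3}) is at most $nF(p,\pi_j,\pi_j')\le n(\C^*(\alpha)+\eta)$. Letting $n\to\infty$ and then $\eta\to0$ gives $R\le\C^*(\alpha)$. This proves the converse in Theorem \ref{thm1} and in Theorem \ref{thm2}(i) and (ii).

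\medskip
It remains to prove Theorem \ref{thm2}(iii). Let $X=(A,B)\in\{1,2\}\times\{0,1\}$. The receiver observes two bits $Y=(Y^{(1)},Y^{(2)})$, where $Y^{(A)}=B$ and the other bit is an independent fair coin. At each position the wiretapper may apply one probe $a\in\{1,2\}$, at no cost. It returns $B$ if $A=a$ and an erasure otherwise, so it always reveals $A$. Take $Q=A$ and $U=B$ independent and uniform. Then $I(U;Y|Q)=1$ and $I(U;Z_\pi|Q)\le\frac12$, so $\C^*(\alpha)\ge\frac12$.

We claim that, for either probe and every input distribution,
\begin{align}\label{eq:gap}
H(Z)-H(Y)\le-\tfrac14.
\end{align}
By symmetry, take $a=1$. The distribution of $B$ given $A=2$ does not affect $H(Z)$, and $H(Y)$ is concave in it. We may therefore assume that $B$ is constant given $A=2$, say $B=0$. Then $H(Z)=H(X)$ and $H(Y|X)=1$, so $H(Z)-H(Y)=H(X|Y)-1=H(A|Y)-1$. If $Y^{(2)}=1$, then $A=1$. If $Y^{(2)}=0$, assign probability $\frac35$ to $A=2$ and $\frac25$ to $A=1$. With $s=\Prob(A=2)$, the cross-entropy bound gives
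\[
H(A|Y)\le s\log\tfrac53+\tfrac{1-s}2\log\tfrac52<\tfrac34,
\]
which proves (\ref{eq:gap}).

Now take seedless codes of a rate $R$ achievable against all strategies, and let $M$ be uniform. The wiretapper probes the positions in order. Having seen $Z_1^{i-1}=\zeta$, she computes
\[
b_a=\Prob(A_i=a|\zeta)\,H(B_i|A_i=a,\zeta),\qquad a=1,2,
\]
and applies the probe with the larger $b_a$. Let $b=\min\{b_1,b_2\}$. Then $H(X_i|Z_i,\zeta)=b$. Moreover $H(A_i|\zeta)\ge2\min_a\Prob(A_i=a|\zeta)\ge2b$, and so
\[
H(Z_i|\zeta)=H(A_i|\zeta)+\max\{b_1,b_2\}\ge3b.
\]
Averaging over $\zeta$ and summing over $i$ gives
\begin{align}\label{eq:ex1}
H(\bZ)\ge3H(\bX|\bZ)\ge3\big(H(M|\bZ)-H(M|\bX)\big)\ge3nR-o(n).
\end{align}
The last step uses secrecy and $H(M|\bX)\le H(M|\bY)=o(n)$.

Let $W_i=(M,Z_1^{i-1},Y_{i+1}^n)$. Given $W_i$, the probe at position $i$ is fixed, and the receiver's coin at that position is still fair and independent of $X_i$. Hence (\ref{eq:gap}) applies conditionally. Telescoping as in (\ref{eq:c3}) and using (\ref{eq:ex1}), we obtain
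\begin{align*}
nR-o(n)&\le I(M;\bY)-I(M;\bZ)\\
&=H(\bY)-H(\bZ)+\sum_{i=1}^n\big[H(Z_i|W_i)-H(Y_i|W_i)\big]\le2n-3nR-\frac n4+o(n).
\end{align*}
Thus $R\le\frac7{16}$, which proves Theorem \ref{thm2}(iii).

\section{Discussion}\label{Disc}
Theorem \ref{thm1} separates two kinds of adaptivity. Using an observation at one position to decide what to do at the \emph{same} position can lower the capacity, as informed taps show. Using observations at \emph{other} positions does not lower it further, provided the controller is subexponential. Local strategies are causal, so the capacity is also the same whether such a controller must act as the symbols arrive or may visit them in any order.

The variable $Q$ has no counterpart in (\ref{eq:NY}), because with blind taps one policy is best against every $p_{UX}$. In general the best policy depends on $p_{UX}$, and the transmitter gains by mixing several distributions in an order the controller does not know. By Theorem \ref{thm2}(ii) and (iii), $\C^\circ<\C^*$ can occur, so $Q$ cannot be removed from (\ref{eq:Cstar}). The order need not stay secret, since (\ref{eq:leak}) holds even if the wiretapper is told $K$ afterwards. A related device is suggested in \cite{HMW}, where an extractor seed is transmitted last. That device is not available here, because the wiretapper may probe the last positions first.

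\section{Conclusion}\label{Con}
We have extended the capacity theorem of \cite{NY} to adaptive and active wiretappers with an arbitrary finite probing mechanism. The capacity has the single-letter form (\ref{eq:Cstar}) against subexponential controllers, with a short seed in general and with no seed for passive mechanisms. For blind taps, and for passive mechanisms with a deterministic main channel, seedless codes achieve it against all strategies.

We have not determined the seedless capacity of active mechanisms, nor that of a general passive mechanism against all strategies. Our codes are obtained by random selection, and efficient codes which attain (\ref{eq:Cstar}) would also be of interest.

\appendices
\section{Proof of Lemma \ref{lem:conc}}\label{AppA}
We first show that, for every $\psi:\setZ\to[0,\infty)$ and every strategy $\sigma$,
\begin{align}\label{eq:prod}
\sum_{\bz\in\setL_\sigma}\prod_{i=1}^n\psi(z_i)\le\Big(\max_{\pi\in\Pi}\sum_z\pi(z)\psi(z)\Big)^n.
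\end{align}
Working upward from the leaves of the mechanism, define
\[
\Psi(z)=\max\Big\{\psi(z),\ \max_a\sum_o\Psi(z,a,o)\Big\},
\]
with $\Psi(z)=\psi(z)$ where no probe is available. By backward induction, $\Psi(\emptyset)$ is the maximum in (\ref{eq:prod}). Grow the decision tree of $\sigma$ one probe at a time, and follow the sum of $\prod_i\Psi(z_i)$ over its current leaves. This sum starts at $\Psi(\emptyset)^n$. Applying probe $a$ to position $i$ at one leaf replaces the factor $\Psi(z_i)$ in one term by $\sum_o\Psi(z_i,a,o)\le\Psi(z_i)$. Hence the sum never increases. Since $\psi\le\Psi$, (\ref{eq:prod}) follows.

Next, $\mu$ is the value of a feasible linear program over the polytope $\Pi$ with one extra constraint. By duality there is $\lambda\ge0$ such that
\[
\xi(q,u,z,y)=\phi(q,u,z,y)-\mu-\lambda\big(c(z)-\alpha\big)
\]
satisfies $\E_\pi\xi\le0$ for \emph{all} $\pi\in\Pi$. Choose $b>0$ with $|\xi|\le b$. For $\theta>0$, Hoeffding's lemma \cite{Hoeffding} gives $\E_\pi e^{\theta\xi}\le e^{\theta^2b^2/2}$. Set
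\[
\psi(z)=\sum_{q,u,x,y}p(q,u,x)\,w(z|x)\,p(y|x,z)\,e^{\theta\xi(q,u,z,y)},
\]
so that $\sum_z\pi(z)\psi(z)=\E_\pi e^{\theta\xi}$. Write $\xi_i$ and $\phi_i$ for the values at position $i$. By (\ref{eq:law}) and (\ref{eq:prod}),
\[
\E\,e^{\theta\sum_i\xi_i}=\sum_{\bz\in\setL_\sigma}\prod_i\psi(z_i)\le e^{n\theta^2b^2/2}.
\]
The budget implies $\sum_i\xi_i\ge\sum_i\phi_i-n\mu$. Markov's inequality with $\theta=\eta/b^2$ now bounds the probability in the lemma by $\exp(-n\eta^2/(2b^2))$.

\section{Proof of Lemma \ref{lem:metric} and of the Cardinality Bounds}\label{AppB}
Let $\epsilon=1-2^{-\eta}$. Consider the compact convex set of conditional distributions $\rho(u|q,y)$ with $\rho(u|q,y)\ge\epsilon\,p(u|q)$. Put $d_\rho=\log(\rho(u|q,y)/p(u|q))$ if $p(q,u)>0$, and $d_\rho=0$ otherwise. The function $\E_\pi d_\rho$ is continuous, linear in $\pi$ and concave in $\rho$.

Given $\pi\in\Pi(p_X)$, choose $\rho=(1-\epsilon)p_{U|QY_\pi}+\epsilon\,p_{U|Q}$. Then $\E_\pi d_\rho\ge I(U;Y_\pi|Q)-\eta\ge I_Y-\eta$. By Lemma \ref{lem:fan} and compactness, a single $\rho$ attains the bound $I_Y-\eta$ for all $\pi\in\Pi(p_X)$. Also $\sum_up(u|q)2^{d_\rho}\le\sum_u\rho(u|q,y)=1$. This proves Lemma \ref{lem:metric}.

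To bound $|\mathcal U|$, fix $q$ and the distributions $p_{X|Q=q,U=u}$. The weight vectors on $\mathcal U$ which average these distributions to $p_{X|Q=q}$ form a polytope defined by $|\setX|$ linear equations. Each vertex has at most $|\setX|$ nonzero entries. Write $p_{U|Q=q}$ as a mixture of vertices, and append the index of the vertex to $Q$. This preserves $p_X$. For every $\pi$, it also preserves the entropies of $Y_\pi$ and $Z_\pi$ given $Q$, and given $(Q,U)$. Relabeling $U$ separately for each new value of $Q$ gives $|\mathcal U|\le|\setX|$.

To bound $|\mathcal Q|$, fix $p_{UX|Q}$ and the metric $d$ of Lemma \ref{lem:metric}. Then $p_X$ is linear in $p_Q$, and so are the coefficients of each $\pi(z)$ in $\E_\pi d$ and $\E_\pi\imath$. These are $|\setX|-1+2|\setZ|$ linear functionals. By Carath\'eodory's theorem, they are all preserved by some $p_Q$ with at most $|\setX|+2|\setZ|$ atoms. The new distribution has the same $\Pi(p_X)$ and the same $I_Z$. Since $\sum_up(u|q)2^d\le1$, nonnegativity of divergence gives $I(U;Y_\pi|Q)\ge\E_\pi d\ge I_Y-\eta$ for $\pi\in\Pi(p_X)$. As $\eta$ is arbitrary, the supremum in (\ref{eq:Cstar}) is unchanged.

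\section{Proof of Lemma \ref{lem:cover}}\label{AppC}
Condition on $\bq$, and put $\gamma=n(I_Z+\eta)$ and $\epsilon=2^{-n\eta/4}$. For each $\bz\in\setZ^n$ with $w(\bz|\bq)>0$, define
\[
\Lambda(\bu,\bz)=\frac{w(\bz|\bq,\bu)}{w(\bz|\bq)}\,\one\Big\{\frac{w(\bz|\bq,\bu)}{w(\bz|\bq)}\le2^\gamma\Big\}.
\]
Let $\bar\Lambda(\bz)\le1$ be its mean over a random codeword. Its second moment is at most $2^\gamma$. Since $e^{-t}\le1-t+t^2/2$ for $t\ge0$, we have $\E\,e^{-\theta\Lambda}\le\exp(-\theta\bar\Lambda+\theta^22^\gamma/2)$ for $\theta>0$. Taking $\theta=\epsilon2^{-\gamma}$ gives
\[
\Prob\Big(\frac1L\sum_l\Lambda(\bu(m,l),\bz)<\bar\Lambda(\bz)-\epsilon\Big)\le\exp\big(-\tfrac12L\epsilon^22^{-\gamma}\big)=\exp\big(-\tfrac122^{n\eta/2}\big).
\]
There are at most $|\setM||\setZ|^n$ such events, and none of them refers to a strategy. Suppose that none occurs. Then, by (\ref{eq:law}), for every $m$ and $\sigma$,
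\begin{align*}
\V(p_m^\sigma,p_\bq^\sigma)&=\sum_{\bz\in\setL_\sigma}\Big[w(\bz|\bq)-\frac1L\sum_lw(\bz|\bq,\bu(m,l))\Big]^+\\
&\le\sum_{\bz\in\setL_\sigma:\,w(\bz|\bq)>0}w(\bz|\bq)\big(1-\bar\Lambda(\bz)+\epsilon\big)=g(\bq,\sigma)+\epsilon.
\end{align*}
For the last equality, note that the weights $w(\bz|\bq)$ sum to one over $\setL_\sigma$. Also, in the experiment which defines $g$, $w(\bz|\bq)(1-\bar\Lambda(\bz))$ is the probability that $\bZ=\bz$ and the likelihood ratio exceeds $2^\gamma$.

\section{Proof of Lemma \ref{lem:pages}}\label{AppD}
Run the test $r$ times with the same pages, drawing $K$ and all other randomness afresh each time. The probability that all the runs fail is $\E\,G^r$.

Condition on the first $j-1$ runs, where $j\le r$, including the contents of all the pages they used or read. These pages form an index set $\setD$ with $|\setD|\le(j-1)(\tau+1)$. The other pages have not been examined, so they are still i.i.d.

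Consider an ideal version of run $j$. The test uses an independent extra page $T^*$, while the controller reads from $T_1,\dots,T_N$. Given $T_1,\dots,T_N$, the controller is a fixed strategy. Hence the ideal run fails with probability at most $\delta$. Let $\setD'$ be the set of at most $\tau$ pages that the controller reads in this run.

Now draw $K$ uniformly and independently. If $K\notin\setD$, replace $T_K$ by $T^*$. This does not change the conditional joint distribution of $K$ and the pages. Perform the real run $j$ with these pages and this $K$, reusing the remaining randomness of the ideal run. If $K\notin\setD\cup\setD'$, both runs use the page $T^*$ in the test, and the controller receives the same answers at every step. The two runs then coincide. Since $K$ is independent of $\setD\cup\setD'$,
\[
\Prob(K\in\setD\cup\setD')\le\frac{r(\tau+1)}N.
\]
Thus run $j$ fails with conditional probability at most $\delta+r(\tau+1)/N$. It follows that $\E\,G^r\le(\delta+r(\tau+1)/N)^r$, and Markov's inequality applied to $G^r$ proves the lemma.

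\end{document}
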